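\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Sharp Minimax Rates for Dynamic Linear Discriminant Analysis\\ with Smooth Means and Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the classification of two $p$-dimensional Gaussian populations whose means and common covariance matrix vary smoothly with a $d$-dimensional covariate. When the normalized discriminant direction has $\ell_1$ norm at most $\sqrt\kappa$, Jiang, Chen and Leng state the uniform excess risk bound $\sqrt\kappa(\log p/n)^{2/(4+d)}$. We determine the minimax excess risk and show that it depends on the norm in which smoothness is measured. Under the Euclidean smoothness that their argument uses, the minimax rate is their bound raised to the power $(8+2d)/(8+d)$, which is polynomially smaller. Under the entrywise smoothness that they assume, no classifier attains their bound, and the minimax rate is larger by the factor $\kappa^{d/(8+2d)}$. Both statements are cases of one formula. It covers every H\"older exponent, a scale of norms from entrywise to spectral, and $\ell_q$ sparsity for all $0\le q<2$, apart from one critical value of $q$ at which the rate changes form and our bounds differ by a logarithmic factor. The rate is attained by a rule based on convex programming that splits the discriminant direction among several bandwidths. The rule adapts locally to the sparsity and to the signal strength, which may vanish or diverge.
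\end{abstract}

\noindent{\bf Key Words:} {\it Bayes rule; Convex programming; Discriminant analysis; Local polynomial; Minimax rate; Sparsity.}

\section{Introduction}

When the distribution of a high-dimensional feature vector changes with a covariate, a classifier has to use both smoothness in the covariate and sparsity in the features. A natural strategy treats the two separately. One smooths each mean and each covariance entry at its own optimal bandwidth, and then passes the estimates to a sparse discriminant method. This is the dynamic linear programming discriminant (DLPD) rule of \citet{JCL}.

The aim of this paper is to find the smallest excess misclassification rate that can be achieved in their model, uniformly over the covariate. It turns out that smoothness and sparsity interact, so that the right bandwidth depends on the number and the size of the discriminant coefficients. We construct a rule that accounts for this, prove an oracle inequality for it, and give a matching lower bound that holds for all classifiers.

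An example shows the interaction. Let $a$ and $b$ be unit vectors with disjoint supports, each having $\kappa$ equal nonzero entries. Take class means $\pm b/2$ and covariance $I-y(u)(ab^T+ba^T)$ for $u\in[0,1]$. The varying entries equal $-y(u)/\kappa$. Hence $y$ can rise to $1/2$ and return to zero on an interval of length about $\kappa^{-1/2}$, while every entry keeps a bounded second derivative. On this interval the Bayes direction turns towards $a$ by a fixed angle. The interval contains about $n\kappa^{-1/2}$ observations, and learning $a$ takes about $\kappa\log p$. This suggests that $\kappa$ must be of smaller order than $(n/\log p)^{2/3}$, whereas the theory for DLPD admits $\kappa=o\{(n/\log p)^{4/5}\}$. Theorem \ref{lower} makes the argument rigorous.

\subsection{The setup}

We observe independent pairs $(X_i,U_i)$, $i\le n_1$, and $(Y_j,V_j)$, $j\le n_2$, with covariates in $\Omega=[0,1]^d$, and we put $n=n_1+n_2$. Given the covariates,
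\[
X_i\sim N_p(\mu_X(U_i),\Sigma(U_i)),\qquad Y_j\sim N_p(\mu_Y(V_j),\Sigma(V_j)).
\]
Write $\theta=(\mu_X,\mu_Y,\Sigma)$ and define the following functions of $u\in\Omega$:
\[
\delta=\mu_X-\mu_Y,\qquad \mu=(\mu_X+\mu_Y)/2,\qquad \beta=\Sigma^{-1}\delta,\qquad \Delta=(\delta^T\Sigma^{-1}\delta)^{1/2}.
\]
For a rule $\psi$, let $R_\psi(u)$ be the average of its two error probabilities at covariate value $u$, conditionally on the training data. The Bayes rule uses the sign of $\beta(u)^T\{z-\mu(u)\}$ and has risk $R(u)=\Phi(-\Delta(u)/2)$.

For $\alpha>0$ let $\ell=\lceil\alpha\rceil-1$. For $g:\Omega\to\mathbb R$, let $[g]_\alpha$ be the largest H\"older constant of order $\alpha-\ell$ among the partial derivatives of $g$ of order $\ell$. Let $|v|_r$ be the $\ell_r$ norm. Given $1\le r_0\le2$ and $1\le r_1\le r_2\le 2$, we say that $\theta$ has \emph{smoothness of type} $(r_0,r_1,r_2)$ if, for all $v,x\in\mathbb R^p$,
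\begin{equation}\label{smooth}
[v^T\mu_X]_\alpha\vee[v^T\mu_Y]_\alpha\le L_0|v|_{r_0},\qquad [x^T\Sigma v]_\alpha\le L_1|v|_{r_1}|x|_{r_2}.
\end{equation}
Type $(1,1,1)$ says exactly that each entry of the means and of $\Sigma$ is H\"older smooth. Type $(2,1,2)$ says that the means and the columns of $\Sigma$ are smooth in Euclidean norm. Type $(2,2,2)$ measures the smoothness of $\Sigma$ in spectral norm.

For $0\le q<2$, our sparsity condition at a point $u$ with $\Delta(u)>0$ is
\begin{equation}\label{sparse}
\sum_{j=1}^p\Big|\frac{\beta_j(u)}{\Delta(u)}\Big|^q\le\kappa^{1-q/2},
\end{equation}
with the convention $0^0=0$. For $q=1$ this is the condition $|\beta|_1^2/\Delta^2\le\kappa$ of \citet{JCL}. For $q=0$ it says that $\beta(u)$ has at most $\kappa$ nonzero entries, whose positions may change with $u$.

\subsection{Existing works}

In the static problem, \citet{CL} estimate $\beta$ directly by a version of the Dantzig selector of \citet{CT}. \citet{CZ} show that the minimax excess risk is $\kappa\log p/n$ for $\kappa$-sparse $\beta$ and bounded $\Delta$, and they find its exponential order when $\Delta$ diverges.

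The closest work is \citet{JCL}, whose results we number as in the arXiv version. Their parameter space corresponds to $\alpha=2$, $q=1$ and type $(1,1,1)$, with $\Delta$ bounded away from zero. Their Theorem 1 asserts that the uniform excess risk of DLPD is of order
\begin{equation}\label{jcl}
\bar\eps=\sqrt\kappa\,(\log p/n)^{2/(4+d)}.
\end{equation}
Their lower bound concerns estimation of the function $R(u)$, which is a different problem from attaining the risk $R(u)$.

\citet{BL} take $d=1$, a bounded signal and a fixed support of size $\kappa$, and assume that the entries of $\beta$ itself are smooth. For a spline method they bound the $L_2$ norm of the excess risk by $\kappa^{(2\alpha+2)/(2\alpha+1)}(\log p/n)^{2\alpha/(2\alpha+1)}$. Their class differs from ours, in which smoothness is imposed only on the moments. \citet{OWHZ} replace sparsity by a spiked covariance structure and bound the error of an estimated subspace. We know of no earlier matching bounds for the excess risk under \eqref{smooth} and \eqref{sparse}.

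Several ingredients of our rule are known. Allowing for the error in an estimated matrix through a norm of the coefficient vector is due to \citet{RT} and \citet{BRT}. Objectives that add an unsquared residual to the $\ell_1$ norm are analysed by \citet{PJ}. The selection step follows \citet{GL}, and the quadratic behaviour of the excess risk is used by \citet{CZ}. What we add is the splitting of one coefficient vector among bandwidths, in the manner of the $J$-method of real interpolation \citep{BeL}, and a lower bound in which the covariance couples two different levels of sparsity.

Section 2 defines the rule. Section 3 gives the upper and lower bounds and compares them with \eqref{jcl}. Section 4 discusses what remains open, and the Appendix contains the proofs.

\section{A multi-bandwidth discriminant rule}

For $v\in\mathbb R^p$ and $1\le k\le p$, let $v^{(k)}$ keep the $k$ entries of $v$ of largest absolute value and set the others to zero. Define the norms
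\[
|v|_{(k)}=|v^{(k)}|_2,\qquad \|v\|_k=|v|_2+|v|_1/\sqrt k .
\]
Sorting $v$ and cutting it into blocks of length $k$ writes it as a sum of $k$-sparse vectors whose $\ell_2$ norms add up to at most $\|v\|_k$. In particular,
\begin{equation}\label{dual}
|x^Tv|\le |x|_{(k)}\|v\|_k .
\end{equation}
Throughout we put
\[
\gamma_i=\frac1{r_i}-\frac12,\qquad \vartheta=\frac d{2\alpha+d},\qquad \rho_k=\sqrt{\frac{k\log(ep/k)}n}.
\]
The rule uses the constants in \eqref{smooth}, a bound $\lambda$ on the eigenvalues of $\Sigma$ and $\Sigma^{-1}$, and a large constant $K$. It does not use $q$, $\kappa$ or $\Delta$.

\paragraph{Local moments.}
For $h\in\{1,1/2,1/4,\dots\}$, partition $\Omega$ into cubes of side $h$. For a cube $Q$ with lower corner $u_Q$, let $\pi_Q(u)$ be the vector of monomials of degree at most $\ell$ in $(u-u_Q)/h$. The local polynomial weights at $u\in Q$ are
\[
w_{i,h}(u)=\pi_Q(u)^T\Gamma_Q^{-1}\pi_Q(U_i)1\{U_i\in Q\},\qquad \Gamma_Q=\sum_{U_i\in Q}\pi_Q(U_i)\pi_Q(U_i)^T.
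\]
They are set to zero if $\Gamma_Q$ is singular. Let $\mathcal H_k$ be the set of dyadic $h$ with $\rho_kh^{-d/2}\le1/K$, and let
\[
m_k=\min_{h\in\mathcal H_k}\{\rho_kh^{-d/2}+L_0k^{\gamma_0}h^\alpha\}.
\]
Call $k$ \emph{admissible} if $\mathcal H_k$ is nonempty and $m_k\le1$. With $h_k$ attaining this minimum, put $\hat\mu_{X,k}(u)=\sum_iw_{i,h_k}(u)X_i$. Define $\hat\mu_{Y,k}$ in the same way from the second sample, and let $\hat\delta_k$ and $\hat\mu_k$ be the difference and the average of the two estimates. For each $h\in\mathcal H_k$ put
\begin{align*}
\hat\Sigma_{k,h}(u)&=\sum_iw_{i,h}(u)\{X_i-\hat\mu_{X,k}(U_i)\}\{X_i-\hat\mu_{X,k}(U_i)\}^T,\\
P_{k,h}(v)&=(m_k+\rho_kh^{-d/2})\|v\|_k+L_1k^{\gamma_2}h^\alpha|v|_{r_1}.
\end{align*}
The norm $P_{k,h}(v)$ will bound the error of $\hat\Sigma_{k,h}v$ as an estimate of $\Sigma v$.

\paragraph{The direction.}
Fix $u$ and omit it from the notation. For a family $(v_h)_{h\in\mathcal H_k}$ of vectors, let
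\[
W_k((v_h))=\Big|\sum_h\hat\Sigma_{k,h}v_h-\hat\delta_k\Big|_{(k)}+K\sum_hP_{k,h}(v_h)+Km_k .
\]
For each admissible $k$, solve
\begin{equation}\label{program}
\min_{(v_h)}\ \Big\{k^{-1/2}\Big|\sum_hv_h\Big|_1+5\lambda\,W_k((v_h))\Big\}.
\end{equation}
This is a convex program in $O(p\log n)$ variables, even when the matrices $\hat\Sigma_{k,h}$ are indefinite. It can assign a few large coefficients to a wide window and many small ones, whose biases accumulate, to a narrow window. Let $\hat v_k$ and $\hat W_k$ be the values of $\sum_hv_h$ and $W_k$ at a solution, and put
\[
b_k=\hat v_k^{(k)},\qquad T_k=\hat W_k+\lambda|\hat v_k-b_k|_2+m_k|b_k|_2 .
\]

\paragraph{Selection.}
Let $A=3\lambda^2$. With $k$ and $k'$ ranging over admissible values, define
\[
S_k=\max_{k'\ge k}\big(|b_k-b_{k'}|_2-AT_{k'}\big)_+,\qquad \hat k=\arg\min_k\,(S_k+AT_k).
\]
A new observation $Z$ with covariate value $u$ is assigned to
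\begin{itemize}
\item[(i)] the $X$ population if $b_{\hat k}(u)^T\{Z-\hat\mu_{\hat k}(u)\}\ge0$, or if no $k$ is admissible;
\item[(ii)] the $Y$ population in all other cases.
\end{itemize}
We write $\hat R(u)$ for the conditional risk of this rule.

\section{Theory}

\subsection{Upper bound analysis}

We start with a deterministic bound for linear rules at a fixed $u$. Let $|v|_\Sigma^2=v^T\Sigma v$ and
\[
\Psi(\eps,\Delta)=\eps\,\Delta\exp\{-(1-\eps)\Delta^2/8\}.
\]
If $\Delta=0$, every rule has excess risk zero, so we consider only $\Delta>0$.

\begin{lem}\label{risk}
Let $0<\eps<1$. If $|b-\beta|_\Sigma^2\le\eps\Delta^2/3$ and $\{b^T(\nu-\mu)\}^2\le\eps|b|_\Sigma^2/3$, then the rule given by the sign of $b^T(z-\nu)$ has excess risk at most $\Psi(\eps,\Delta)$. For $\eps\ge1$, every rule has excess risk at most $\Psi(\eps,\Delta)$.
\end{lem}

Our assumptions are as follows.
\begin{itemize}
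\item[(A1)] $n_1\asymp n_2$, $\log n\le c_0\log p$ for a constant $c_0$, and $p$ exceeds a sufficiently large constant.
\item[(A2)] The covariates have a common density $f$ on $\Omega$ that lies between two positive constants.
\item[(A3)] For all $u$, the eigenvalues of $\Sigma(u)$ lie in $[\lambda^{-1},\lambda]$, where $\lambda>1$.
\item[(A4)] Condition \eqref{smooth} holds.
\end{itemize}
\citet{JCL} also assume (A1)--(A3). We do not need their smoothness of $f$ or their lower bound on $\Delta$. The constants $c,C>0$ may change from line to line. They may depend on $d,\alpha,r_0,r_1,r_2,q,\lambda,K$, on $M$ below and on the constants in (A1) and (A2). They do not depend on $n,p,\kappa,L_0,L_1,u$ or $\Delta$.

The first theorem assumes no sparsity. Define
\[
\tau_k(u)=|\beta(u)-\beta(u)^{(k)}|_2,\qquad J_k(v)=\min\Big\{\sum_{h\in\mathcal H_k}P_{k,h}(v_h):\ \sum_hv_h=v\Big\},
\]
and, with an empty minimum read as infinity,
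\[
\zeta(u)=1\wedge\min_{k\ \rm admissible}\frac{\tau_k(u)+m_k\{1+\Delta(u)\}+J_k(\beta(u)^{(k)})}{\Delta(u)} .
\]

\begin{thm}\label{oracle}
Assume (A1)--(A4). Let $M>0$ and let $K$ be a sufficiently large constant. With probability at least $1-p^{-M}$, simultaneously for all $u\in\Omega$ with $\Delta(u)>0$,
\[
\hat R(u)-R(u)\le\Psi\big(C\zeta(u)^2,\Delta(u)\big).
\]
\end{thm}

We now evaluate this bound under \eqref{sparse}, where $\kappa$ is an integer with $8\le\kappa\le p$. For integers $k\ge\kappa$, let $\omega_k=(\kappa/k)^{1/q-1/2}$. When $q=0$ this means $\omega_\kappa=1$ and $\omega_k=0$ for $k>\kappa$. For $\Lambda\ge0$ and $D>0$ define
\begin{align}
F_k(\Lambda)&=\rho_k+\Lambda^\vartheta\rho_k^{1-\vartheta},\nonumber\\
g_k(D)&=D^{-1}F_k(L_0k^{\gamma_0})+\max_{\kappa\le l\le k}\omega_l\,F_k(L_1l^{\gamma_1}k^{\gamma_2}),\label{gk}\\
\eps_n(D)&=\max_{\kappa\le k\le p}\ \min\{\omega_k,\,g_k(D)\}^2.\label{rate}
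\end{align}
Here $\omega_k$ is the Euclidean length that $\beta/\Delta$ can spread evenly over $k$ coordinates. The two terms of $g_k(D)$ are the errors on $k$ coordinates caused by the unknown means and by the unknown covariance, at signal strength $D$. The maximum over $l$ changes behaviour at the value $q_*\in(1,2]$ defined by
\[
1/q_*=1/2+\gamma_1\vartheta .
\]

\begin{thm}\label{upper}
Let $0\le q<2$ and $q\ne q_*$. On the event of Theorem \ref{oracle}, at every $u$ where $\Delta(u)>0$ and \eqref{sparse} holds,
\[
\hat R(u)-R(u)\le\Psi\big(C\eps_n(\Delta(u)\wedge1),\,\Delta(u)\big).
\]
For $q=q_*<2$ the same bound holds with $C$ replaced by $C\log^2n$.
\end{thm}

The event does not depend on $q$ or $\kappa$, so at each $u$ the rule benefits from the sparsity present at that point. The theorem also controls the relative risk. For $\Delta\ge1$ we have $R\asymp\Delta^{-1}e^{-\Delta^2/8}$, and hence
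\begin{equation}\label{ratio}
\hat R(u)/R(u)-1\le C\Delta(u)^2\eps_n(1)\qquad\text{if }1\le\Delta(u)^2\le1/\eps_n(1).
\end{equation}

\subsection{Minimax lower bound}

For $B\ge0$, let $\mathcal G(q,\kappa,B)$ be the set of $\theta$ that satisfy (A3), (A4) and $\inf_u\Delta(u)\ge B$, and that satisfy \eqref{sparse} wherever $\Delta(u)>0$.

\begin{thm}\label{lower}
Assume (A1) and (A2), and let $0\le q<2$ and $D>0$. For every rule $\psi$, linear or not, there is an infinitely differentiable $\theta\in\mathcal G(q,\kappa,D)$ with $\sup_u\Delta(u)\le2D$ such that
\[
\E_\theta\int_\Omega\frac{R_\psi(u)-R(u)}{\Delta(u)\exp\{-\Delta(u)^2/8\}}\,f(u)\,du\ \ge\ c\,\eps_n(D).
\]
\end{thm}

\begin{cor}\label{minimax}
Assume (A1) and (A2), and let $q\ne q_*$ and $0\le B\le1$. Then
\[
\inf_\psi\sup_{\theta\in\mathcal G(q,\kappa,B)}\E_\theta\sup_{u\in\Omega}\{R_\psi(u)-R(u)\}\ \asymp\sup_{D\in[B,1],\,D>0}D\,\eps_n(D),
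\]
and the same holds with $\sup_u$ replaced by integration against $f$. The rule of Section 2, with $M=c_0$, attains this order simultaneously for all $q\ne q_*$, $\kappa$ and $B$. For fixed $B>0$ the order is $\eps_n(1)$.
\end{cor}

When $L_0=L_1=0$ and $q=0$, we get $\eps_n(1)\asymp1\wedge\{\kappa\log(ep/\kappa)/n\}$, in agreement with \citet{CZ}. In the dynamic case the rate has the following closed form.

\begin{cor}\label{explicit}
Let $L_0,L_1>0$ be fixed and let $p\ge n^{1+c}$ for a fixed $c>0$. Put $s=q/(2-q)$, $\nu_i=1-\vartheta+2\gamma_i\vartheta$ and $t_n=(\kappa\log p/n)^{1-\vartheta}$. Uniformly in $0<D\le1$,
\[
\eps_n(D)\asymp1\wedge\max\Big\{\big(D^{-2}\kappa^{2\gamma_0\vartheta}t_n\big)^{\frac1{1+s\nu_0}},\ \big(\kappa^{2(\gamma_1+\gamma_2)\vartheta}t_n\big)^{\frac1{\max(1,\,2s\gamma_1\vartheta)+s\nu_2}}\Big\}.
\]
In particular, under entrywise smoothness, $q_*=(2\alpha+d)/(\alpha+d)$ and
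\[
\eps_n(1)\asymp1\wedge\Big\{\kappa^{\frac{2\alpha+2d}{2\alpha+d}}\Big(\frac{\log p}n\Big)^{\frac{2\alpha}{2\alpha+d}}\Big\}^{(1-q/2)\min(1,\,q_*/q)} .
\]
\end{cor}

Table \ref{tab} specializes this to $\alpha=2$, for comparison with \eqref{jcl}.

\begin{table}[htbp]
\centering
\begin{tabular}{cllll}
\toprule
Type & Means & Covariance & $q=1$ & $q=0$\\
\midrule
$(1,1,1)$ & entrywise & entrywise & $\kappa^{d/(8+2d)}\,\bar\eps$ & $\kappa^{d/(4+d)}\,\bar\eps^{\,2}$\\
$(1,1,2)$ & entrywise & columnwise & $\bar\eps$ & $\bar\eps^{\,2}$\\
$(2,1,2)$ & Euclidean & columnwise & $\bar\eps^{\,(8+2d)/(8+d)}$ & $\bar\eps^{\,2}$\\
$(2,2,2)$ & Euclidean & spectral & $(\kappa\log p/n)^{4/(8+d)}$ & $(\kappa\log p/n)^{4/(4+d)}$\\
\bottomrule
\end{tabular}
\caption{Minimax excess risk for $\alpha=2$ and fixed $B\in(0,1]$, in the setting of Corollary \ref{explicit}. Each entry is to be truncated at one.}\label{tab}
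\end{table}

The first row shows that Theorem 1 and Corollary 1 of \citet{JCL} do not hold under entrywise smoothness, even with uniformly bounded second derivatives. Take $f=1$, $p=n^2$ and $\kappa=\lceil(n/\log p)^{2/(2+d)}\rceil$. Then $\bar\eps\to0$, but the worst-case integrated excess risk of every rule stays bounded away from zero. Knowledge of $\sup_u\Delta(u)$, which DLPD uses for tuning, does not help, because the function $\Delta$ is common to all members of each family in our proof. For general $\alpha$, the necessary and sufficient condition for uniform consistency under entrywise smoothness is $\kappa=o\{(n/\log p)^{\alpha/(\alpha+d)}\}$.

The discrepancy arises in their Lemma 6. There the smoothing errors of $\hat\mu_X^T\beta$ and $\hat\Sigma\beta$ are bounded in terms of $|\beta|_2$, whereas entrywise smoothness controls the bias only in terms of $|\beta|_1$. The smoothness that corresponds to this step is type $(2,1,2)$. By the third row, our rule then improves polynomially on $\bar\eps$ and is optimal. By the second row, $\bar\eps$ is the exact rate for the larger class of type $(1,1,2)$.

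Two further consequences concern the signal strength. In the first two rows with $q=1$, Corollary \ref{explicit} gives $D\eps_n(D)\le C\eps_n(1)$ for $D\le1$. These rates therefore remain valid for $B=0$, when the class means may cross. In rows one, three and four, the covariance term of \eqref{gk} alone gives the rate, so $\eps_n(D)\asymp\eps_n(1)$ for $D\ge1$. Theorem \ref{lower} then shows that the factor $\Delta^2$ in \eqref{ratio} cannot be reduced.

\section{Conclusion and discussion}

We have determined the minimax uniform and integrated excess risks of dynamic linear discriminant analysis with smooth moments. The answer depends on the norm in which the moments are smooth, a choice that affects only constants in fixed dimension. For a given smoothness class, one rule attains the rate without knowing the sparsity or the signal strength.

Three questions remain. First, the rule uses the smoothness constants, and we do not know whether one can adapt to smoothness and sparsity together. Second, at $q=q_*$ our bounds differ by a logarithmic factor; this value never lies in the usual range $q\le1$. Third, when $\Delta$ diverges and the mean term dominates \eqref{gk}, the bounds on the \emph{relative} risk need not match. This does not affect Corollary \ref{minimax}. We have not studied the numerical performance of the rule, and its constants were chosen to keep the proofs short.

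\appendix
\section*{Appendix A}

We prove Lemma \ref{risk} and two auxiliary lemmas, and then turn to the theorems.

\medskip\noindent{\bf Proof of Lemma \ref{risk}.}
Every rule has risk at most $1-R$, and $1-2R\le\Delta$. This proves the second claim.

For the first claim, consider the angle between $b$ and $\beta$ in the inner product defined by $\Sigma$. It is acute, and its squared sine is at most $\eps/3$. Hence $a=b^T\delta/(2|b|_\Sigma)$ satisfies $(1-\eps/3)\Delta/2\le a\le\Delta/2$. With $t=b^T(\nu-\mu)/|b|_\Sigma$, the risk equals
\[
G(t)=\tfrac12\Phi(-a+t)+\tfrac12\Phi(-a-t).
\]
Let $\phi$ be the standard normal density. We have $G'(0)=0$ and
\[
G''(t)=\phi(a)e^{-t^2/2}\{a\cosh(at)-t\sinh(at)\}\le a\phi(a)e^{a^2t^2/2}.
\]
Also $G(0)-R\le(\Delta/2-a)\phi(a)$. Since $t^2\le\eps/3$,
\[
G(t)-R\le\Big(\frac\Delta2-a+\frac{at^2}2\Big)e^{-a^2(1-t^2)/2}\le\eps\Delta\exp\{-(1-\eps/3)^3\Delta^2/8\}\le\Psi(\eps,\Delta).\qquad\Box
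\]

\begin{lem}\label{moments}
Assume (A1)--(A4) and let $K$ be sufficiently large. With probability at least $1-p^{-M}$, for all admissible $k$ and all $h\in\mathcal H_k$, $u\in\Omega$ and $v\in\mathbb R^p$,
\begin{align}
|\hat\mu_{X,k}(u)-\mu_X(u)|_{(k)}+|\hat\mu_{Y,k}(u)-\mu_Y(u)|_{(k)}&\le Km_k,\label{meanbd}\\
|\{\hat\Sigma_{k,h}(u)-\Sigma(u)\}v|_{(k)}&\le KP_{k,h}(v).\label{covbd}
\end{align}
\end{lem}

\begin{proof}
In this proof the constants do not depend on $K\ge1$. We treat the $X$ sample; the $Y$ sample is handled in the same way. Let $Q$ be a cube of side $h\in\mathcal H_k$, and put $N=nh^d$. Then $N\ge K^2n\rho_k^2\ge K^2\log(ep)$. At most $2n$ different cubes occur.

\emph{Design.} By (A1) and (A2), the eigenvalues of $\E\Gamma_Q$ lie in $[cN,CN]$. Each entry of $\Gamma_Q$ is a sum of independent $[0,1]$-valued variables and has mean at most $CN$. By Bernstein's inequality, the eigenvalues of $\Gamma_Q$ lie in $[cN/2,2CN]$ outside an event of probability $Ce^{-cN}$. For large $K$, by (A1), this holds for all cubes with probability at least $1-p^{-M}/4$. We condition on such a design.

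Then $Q$ contains at most $CN$ design points and $|w_{i,h}(u)|\le C/N$. The weights reproduce polynomials of degree $\ell$, so Taylor's formula gives
\begin{equation}\label{bias}
\Big|\sum_iw_{i,h}(u)g(U_i)-g(u)\Big|\le C[g]_\alpha h^\alpha .
\end{equation}
Moreover, for all real numbers $y_i$,
\begin{equation}\label{finite}
\sup_{u\in Q}\Big|\sum_iw_{i,h}(u)y_i\Big|\le\frac CN\Big|\sum_{U_i\in Q}\pi_Q(U_i)y_i\Big|_\infty .
\end{equation}

\emph{Noise.} Let $\xi_i=X_i-\mu_X(U_i)$, and let $x,x'$ be $k$-sparse unit vectors. Take for $y_i$ either $x^T\xi_i$ or $x^T\{\xi_i\xi_i^T-\Sigma(U_i)\}x'$. In both cases the $y_i$ are independent and centred, with subexponential norms bounded by a constant. The norm on the right of \eqref{finite} is therefore at most $C(\sqrt{Nt}+t)$ outside an event of probability $Ce^{-t}$.

Choose a $1/4$-net of the unit sphere on each support of size $k$. Together these nets have at most $(9ep/k)^k\le\exp(4n\rho_k^2)$ points. The supremum of a linear or bilinear form over $k$-sparse unit vectors is at most twice its largest absolute value on the nets. Take $t=Cn\rho_k^2\le CN$ and apply a union bound over net points, cubes and $k$. With probability at least $1-p^{-M}/4$, for all $k,h,u,x,x'$,
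\begin{equation}\label{noise}
\Big|\sum_iw_{i,h}(u)x^T\xi_i\Big|+\Big|\sum_iw_{i,h}(u)x^T\{\xi_i\xi_i^T-\Sigma(U_i)\}x'\Big|\le C\rho_kh^{-d/2}.
\end{equation}
The constant monomial gives, on the same event, $\sum_{U_i\in Q}(x^T\xi_i)^2\le CN$. By the Cauchy--Schwarz inequality, $\sum_i|w_{i,h}(u)||x^T\xi_i|\le C$.

\emph{Means.} A $k$-sparse unit vector satisfies $|x|_{r_i}\le k^{\gamma_i}$. Hence \eqref{smooth}, \eqref{bias} and \eqref{noise} give $|\hat\mu_{X,k}(u)-\mu_X(u)|_{(k)}\le Cm_k$ for all $u$. This proves \eqref{meanbd} for large $K$.

\emph{Covariance.} Put $z_i=\hat\mu_{X,k}(U_i)-\mu_X(U_i)$, so that the $i$th residual is $\xi_i-z_i$ and $|z_i|_{(k)}\le Cm_k$. Since $m_k\le1$,
\[
\Big|\sum_iw_{i,h}(u)\,x^T(z_iz_i^T-z_i\xi_i^T-\xi_iz_i^T)x'\Big|\le C(m_k^2+m_k)\le Cm_k .
\]
Combine this with \eqref{noise}, and decompose $v$ into $k$-sparse blocks as in \eqref{dual}. This gives
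\[
\Big|x^T\Big\{\hat\Sigma_{k,h}(u)-\sum_iw_{i,h}(u)\Sigma(U_i)\Big\}v\Big|\le C(m_k+\rho_kh^{-d/2})\|v\|_k .
\]
By \eqref{smooth} and \eqref{bias}, replacing the weighted sum by $\Sigma(u)$ adds at most $CL_1k^{\gamma_2}h^\alpha|v|_{r_1}$. Taking the supremum over $x$ proves \eqref{covbd}.
\end{proof}

\begin{lem}\label{balance}
For $\Lambda\ge0$, let $h=h(k,\Lambda)$ be the largest dyadic number in $(0,1]$ with $\Lambda h^\alpha\le\rho_kh^{-d/2}$. Then
\[
F_k(\Lambda)/2\le\rho_kh^{-d/2}\le2^{d/2}F_k(\Lambda).
\]
If $\Lambda\le\rho_k$ then $h=1$. If $\Lambda>\rho_k$ then $F_k(\Lambda)\le2^{\alpha+1}\Lambda h^\alpha$.
\end{lem}

\begin{proof}
If $\Lambda\le\rho_k$, then $h=1$ and $\rho_k\le F_k(\Lambda)\le2\rho_k$. Otherwise $h_0/2<h\le h_0$, where $h_0=(\rho_k/\Lambda)^{2/(2\alpha+d)}$. The number $\Lambda h_0^\alpha=\rho_kh_0^{-d/2}=\Lambda^\vartheta\rho_k^{1-\vartheta}$ lies between $F_k(\Lambda)/2$ and $F_k(\Lambda)$, and the claims follow.
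\end{proof}

\noindent{\bf Proof of Theorem \ref{oracle}.}
We work on the event of Lemma \ref{moments} and fix $u$. If $\zeta$ exceeds a fixed constant $c$, the result follows from the second claim of Lemma \ref{risk} with $C\ge c^{-2}$. We may therefore assume that $\zeta$ is smaller than a constant of our choice. In particular, some $k$ is admissible.

\smallskip\noindent{\sc Step 1}. The convex program.

For every family $(v_h)$ with sum $v$, Lemma \ref{moments} gives
\begin{equation}\label{sandwich}
|\Sigma v-\delta|_{(k)}\le W_k((v_h))\le|\Sigma v-\delta|_{(k)}+2K\sum_hP_{k,h}(v_h)+2Km_k .
\end{equation}
Let $W^\circ$ be the value of $W_k$ at a decomposition of $\beta^{(k)}$ that attains $J_k(\beta^{(k)})$. Since $|\Sigma\beta^{(k)}-\delta|_2\le\lambda\tau_k$, we have
\[
W^\circ\le\lambda\tau_k+2K\{J_k(\beta^{(k)})+m_k\}.
\]
Put $x=\hat v_k-\beta^{(k)}$. As $\beta^{(k)}$ is $k$-sparse, $|\hat v_k|_1\ge|\beta^{(k)}|_1+|x|_1-2\sqrt k|x|_2$. Minimality in \eqref{program} therefore implies
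\[
\|x\|_k+5\lambda\hat W_k\le3|x|_2+5\lambda W^\circ .
\]
By (A3), \eqref{dual} and the left side of \eqref{sandwich}, $|x|_2^2\le\lambda x^T\Sigma x\le\lambda\|x\|_k(\hat W_k+W^\circ)$. Thus
\[
3|x|_2\le\tfrac12\|x\|_k+\tfrac92\lambda(\hat W_k+W^\circ).
\]
The last two displays give $\|x\|_k+\lambda\hat W_k\le19\lambda W^\circ$.

The vector $b_k$ is a best $k$-sparse approximation of $\hat v_k$, so $|\hat v_k-b_k|_2\le|x|_2$. Also $|b_k|_2\le|\beta|_2+|x|_2\le\sqrt\lambda\Delta+|x|_2$ and $m_k\le1$. We conclude that
\begin{equation}\label{Tk}
T_k+\tau_k\le C\{\tau_k+m_k(1+\Delta)+J_k(\beta^{(k)})\}.
\end{equation}

\smallskip\noindent{\sc Step 2}. The choice of $k$.

By \eqref{sandwich}, $|\Sigma b_k-\delta|_{(k)}\le T_k$. The vector $y=b_k-\beta^{(k)}$ is $2k$-sparse, so
\[
\lambda^{-1}|y|_2^2\le y^T\Sigma y\le\sqrt2\,|y|_2|\Sigma y|_{(k)}\le\sqrt2\,|y|_2(T_k+\lambda\tau_k).
\]
Hence $|b_k-\beta|_2\le A(T_k+\tau_k)$ for every admissible $k$. Since $\tau_k$ is nonincreasing, it follows that $S_k\le A(T_k+2\tau_k)$, and therefore
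\[
S_{\hat k}+AT_{\hat k}\le2A(T_k+\tau_k).
\]
If $\hat k\ge k$, then $|b_{\hat k}-\beta|_2\le A(T_{\hat k}+\tau_k)$. If $\hat k<k$, then $|b_{\hat k}-\beta|_2\le S_{\hat k}+AT_k+|b_k-\beta|_2$. In both cases $|b_{\hat k}-\beta|_2\le4A(T_k+\tau_k)$. Minimizing over $k$ and using \eqref{Tk}, we obtain
\begin{equation}\label{selected}
|b_{\hat k}-\beta|_2+T_{\hat k}\le C\Delta\zeta .
\end{equation}

\smallskip\noindent{\sc Step 3}. The risk.

As $\zeta$ is small, \eqref{selected} gives $|b_{\hat k}|_2\ge c\Delta$. Thus $m_{\hat k}\le T_{\hat k}/|b_{\hat k}|_2\le C\zeta$. The vector $b_{\hat k}$ is $\hat k$-sparse, so \eqref{meanbd} yields
\[
|b_{\hat k}^T(\hat\mu_{\hat k}-\mu)|\le Km_{\hat k}|b_{\hat k}|_2\le C\zeta|b_{\hat k}|_\Sigma .
\]
Lemma \ref{risk} with $\eps=C\zeta^2$ completes the proof.\hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{upper}.}
Fix $u$ and write $D=\Delta\wedge1$, $g_k=g_k(D)$ and $\eta=\eps_n(D)^{1/2}$. Since $\Psi$ increases in its first argument, it suffices for $q\ne q_*$ to prove $\zeta\le C\eta$. We first note that
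\begin{equation}\label{tail}
\tau_k\le\Delta\,\omega_{k+1}\qquad(k\ge\kappa).
\end{equation}
This is clear for $q=0$. For $q>0$, every entry of $\beta/\Delta$ beyond the $k$ largest has absolute value at most $t=\{\kappa^{1-q/2}/(k+1)\}^{1/q}$. Hence $\tau_k^2/\Delta^2\le t^{2-q}\kappa^{1-q/2}=\omega_{k+1}^2$.

Let $c_*=2^{-1-d/2}/K$. If $g_\kappa>c_*$, then $\eta\ge c_*\ge c_*\zeta$ and we are done. Otherwise, let $k$ be the largest integer in $[\kappa,p]$ with $g_k\le c_*\omega_k$. Then $g_k\le\eta$. If $k=p$, then $\tau_k=0$. If $k<p$, then $\eta\ge\min(\omega_{k+1},g_{k+1})\ge c_*\omega_{k+1}$. In both cases $\tau_k\le C\Delta\eta$.

Next, $F_k(L_0k^{\gamma_0})\le Dg_k\le c_*$. By Lemma \ref{balance}, $k$ is admissible and $m_k\le CD\eta$. This gives $m_k(1+\Delta)\le C\Delta\eta$.

It remains to bound $J_k(\beta^{(k)})$. Let $l_j=\min(2^j\kappa,k)$ for $j=0,1,\dots$, stopping when $k$ is reached. Let $\beta_{[0]}$ consist of the $\kappa$ largest entries of $\beta$, and for $j\ge1$ let $\beta_{[j]}$ consist of the entries with ranks in $(l_{j-1},l_j]$. If $q=0$, then $k=\kappa$ and there is a single block. By (A3) and \eqref{tail}, $|\beta_{[j]}|_2\le C\Delta\omega_{l_j}$ for all $j$.

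Put $\Lambda_j=L_1l_j^{\gamma_1}k^{\gamma_2}$. Then $F_k(\Lambda_j)\le g_k/\omega_{l_j}\le c_*$, so $h(k,\Lambda_j)\in\mathcal H_k$. Assign $\beta_{[j]}$ to this bandwidth. Since $\|\beta_{[j]}\|_k\le2|\beta_{[j]}|_2$ and $|\beta_{[j]}|_{r_1}\le l_j^{\gamma_1}|\beta_{[j]}|_2$, Lemma \ref{balance} and the triangle inequality give
\[
J_k(\beta^{(k)})\le C\Delta\Big\{(m_k+\rho_k)\sum_j\omega_{l_j}+\sum_j\omega_{l_j}\Lambda_j^\vartheta\rho_k^{1-\vartheta}\Big\}.
\]
The first sum is bounded because $q<2$, and $m_k+\rho_k\le C\eta$. Each term of the second sum is at most $g_k\le\eta$. For $q>0$ these terms are proportional to $l_j^{1/q_*-1/q}$. If $q\ne q_*$, they form a geometric sequence with ratio different from one, apart from the last term, and their sum is at most $C\eta$. If $q=q_*$, we bound the sum by $\eta$ times the number of terms. This number is at most $C\log n$, because $\rho_k\le1$ implies $k\le n$.\hfill$\Box$

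\medskip
The next lemma shows that no classifier can be accurate under two models whose Bayes directions differ.

\begin{lem}\label{angle}
For $j=1,2$, consider the static model with means $\pm\delta_j/2\neq0$ and covariance $\Sigma_j$, whose eigenvalues lie in $[1/2,2]$. Suppose that a subspace $E$ of dimension at most four contains $\delta_j$ and the range of $\Sigma_j-I$ for both $j$. Suppose also that the Euclidean angle $\varpi$ between the Bayes directions $\beta_1$ and $\beta_2$ lies in $(0,\pi/2]$. For any classifier $\psi$, let $\mathcal L_j$ be its excess risk under model $j$, divided by $\Delta_je^{-\Delta_j^2/8}$. Then $\mathcal L_1+\mathcal L_2\ge c\varpi^2$ for an absolute constant $c$.
\end{lem}

\begin{proof}
Let $\phi_j$ be the $N(0,\Sigma_j)$ density and let $\psi_j$ be the Bayes rule of model $j$. The difference between the two class densities is $2e^{-\Delta_j^2/8}\phi_j(z)\sinh(\beta_j^Tz/2)$. The excess risk is half the integral of its absolute value over $\{\psi\ne\psi_j\}$. Since $|\sinh t|\ge|t|$ and $\Delta_j\le\sqrt2|\beta_j|_2$,
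\[
\mathcal L_j\ge\frac1{2\sqrt2}\int_{\psi\ne\psi_j}\frac{|\beta_j^Tz|}{|\beta_j|_2}\,\phi_j(z)\,dz .
\]
Let $\phi_0$ be the centred normal density with covariance $I/2$ on $E$ and $I$ on $E^\perp$. Then $\phi_j\ge\phi_0/16$. Wherever $\psi_1\ne\psi_2$, the classifier $\psi$ disagrees with one of them. Therefore
\[
\mathcal L_1+\mathcal L_2\ge c\int_{\psi_1\ne\psi_2}\min_j\frac{|\beta_j^Tz|}{|\beta_j|_2}\,\phi_0(z)\,dz .
\]
Both $\beta_j$ lie in $E$. Under $\phi_0$, the projection $\bar z$ of $z$ onto their span has law $N(0,I_2/2)$. In this plane, $\{\psi_1\ne\psi_2\}$ consists of two sectors of angle $\varpi$. On the middle third of each sector, the minimum is at least $|\bar z|_2\sin(\varpi/3)$. Integration in polar coordinates proves the claim.
\end{proof}

\noindent{\bf Proof of Theorem \ref{lower}.}
Let $k$ attain the maximum in \eqref{rate}, so that $\omega_k>0$. Let $l$ attain the maximum in \eqref{gk}.

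\smallskip\noindent{\sc Step 1}. Two families of models.

Put $k'=\lfloor k/8\rfloor$, $l'=\lfloor l/8\rfloor$ and $p'=p-1-l'\ge3p/4$. Let $e_1$ be the first coordinate vector, and let $b$ be the unit vector with equal positive entries in coordinates $2,\dots,l'+1$.

Lemma 4.10 of \citet{Massart} states that, for $1\le k'\le p'/4$, there is a set of binary vectors of length $p'$ and weight $k'$ whose pairwise Hamming distances exceed $k'/2$ and whose log-cardinality is at least $0.233\,k'\log(p'/k')$. Place these vectors in the last $p'$ coordinates and normalize them. This gives a set $\mathcal A$ of unit vectors with
\[
|a-a'|_2\ge1/\sqrt2\quad(a\ne a'),\qquad\log|\mathcal A|\ge n\rho_k^2/70 .
\]
By H\"older's inequality, for $a\in\mathcal A$ and $i=0,1,2$,
\begin{equation}\label{flat}
|v^Ta|\le4k^{-\gamma_i}|v|_{r_i},\qquad|v^Tb|\le4l^{-\gamma_i}|v|_{r_i}.
\end{equation}

Let $c_1\le1/2$ be a small constant. The parameters of the two families are
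\begin{align*}
\text{I:}\quad&\Lambda=L_0k^{\gamma_0},&&y=c_1\min\{\omega_k,F_k(\Lambda)/D\},&&t=Dy,&&\eta=y;\\
\text{II:}\quad&\Lambda=L_1l^{\gamma_1}k^{\gamma_2},&&y=c_1\min\{\omega_k/\omega_l,F_k(\Lambda)\},&&t=y,&&\eta=c_1\omega_ly .
\end{align*}
In both families $t\le c_1F_k(\Lambda)$ and $\eta\le c_1\omega_k$. For at least one of them, $\eta\ge c_1^2\eps_n(D)^{1/2}/2$. It therefore suffices to prove the lower bound $c\eta^2$ for each family.

Partition $\Omega$ into cubes $Q$ of side $h=h(k,\Lambda)$. If $\Lambda\le\rho_k$, there is one cube, and we put $\chi=1$. Otherwise, let $\chi$ be a fixed $C^\infty$ function with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Given a vector $a_Q\in\mathcal A$ for each cube, put $a(u)=\chi((u-u_Q)/h)\,a_Q$ for $u\in Q$. Set $\mu_X=-\mu_Y=\delta/2$, where
\begin{align*}
\text{I:}\quad&\delta(u)=D\{e_1+y\,a(u)\},&&\Sigma(u)=I;\\
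\text{II:}\quad&\delta(u)=D(e_1+c_1\omega_lb),&&\Sigma(u)=I-y\{a(u)b^T+b\,a(u)^T\}.
\end{align*}

\smallskip\noindent{\sc Step 2}. Membership in the parameter space.

The eigenvalues of $\Sigma(u)$ lie in $[1-c_1,1+c_1]$, so (A3) holds for small $c_1$. Write $z=y|a(u)|_2\le c_1$. In family I, $\beta=\delta$ and $\Delta^2=D^2(1+z^2)$. In family II, $\Sigma(u)\{b+ya(u)\}=(1-z^2)b$, and hence
\[
\beta(u)=D\Big\{e_1+\frac{c_1\omega_lb+\eta\,a(u)}{1-z^2}\Big\},\qquad\Delta(u)^2=D^2\Big(1+\frac{c_1^2\omega_l^2}{1-z^2}\Big).
\]
In both families, $\Delta$ and $|\beta|_2$ lie in $[D,2D]$ and do not depend on the choice of $(a_Q)$.

For $q>0$, the identity $\omega_j^qj^{1-q/2}=\kappa^{1-q/2}$ gives
\[
\sum_j|\beta_j/\Delta|^q\le1+2(2c_1)^q\kappa^{1-q/2}.
\]
For small $c_1$ this is at most $\kappa^{1-q/2}$, because $\kappa\ge8$ and $q<2$. For $q=0$ we have $k=l=\kappa$, and $\beta$ has at most $1+\kappa/4\le\kappa$ nonzero entries. Thus \eqref{sparse} holds.

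If $\Lambda\le\rho_k$, all moments are constant and \eqref{smooth} is immediate. Otherwise $th^{-\alpha}\le Cc_1\Lambda$ by Lemma \ref{balance}, and $[v^Ta(\cdot)]_\alpha\le Ch^{-\alpha}\max_Q|v^Ta_Q|$. In family I, \eqref{flat} then gives
\[
[v^T\delta]_\alpha\le Cc_1\Lambda k^{-\gamma_0}|v|_{r_0}=Cc_1L_0|v|_{r_0}.
\]
In family II it gives
\[
[x^T\Sigma v]_\alpha\le Cc_1\Lambda\,(l^{-\gamma_1}k^{-\gamma_2}+k^{-\gamma_1}l^{-\gamma_2})|v|_{r_1}|x|_{r_2}\le2Cc_1L_1|v|_{r_1}|x|_{r_2},
\]
where we used $l\le k$ and $\gamma_1\ge\gamma_2$. So \eqref{smooth} holds for small $c_1$.

\smallskip\noindent{\sc Step 3}. Reduction to testing.

Let $Q^\circ=u_Q+h[1/4,3/4]^d$. On $Q^\circ$ the model is constant and is determined by $a_Q$. Two different values of $a_Q$ give Bayes directions that have equal length at most $2D$, a positive inner product, and distance at least $D\eta/\sqrt2$. Their angle therefore lies in $[c\eta,\pi/2]$.

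For $a\in\mathcal A$, let $\mathcal L_Q(a)$ be the average over $u\in Q^\circ$ of the normalized excess risk of the trained rule $\psi$, evaluated in the model with $a_Q=a$. It is a function of the training data. Lemma \ref{angle}, with $E={\rm span}(e_1,b,a,a')$, gives
\[
\mathcal L_Q(a)+\mathcal L_Q(a')\ge c\eta^2\qquad(a\ne a').
\]
Let $\hat a_Q$ minimize $\mathcal L_Q$. Then $\mathcal L_Q(a_Q)\ge c\eta^2/2$ whenever $\hat a_Q\ne a_Q$.

Now draw the $a_Q$ independently and uniformly from $\mathcal A$. Fix $Q$ and condition on the vectors attached to the other cubes. Changing $a_Q$ affects only the observations whose covariate lies in $Q$. For these, it moves either the mean by at most $Ct$ in Euclidean norm or the covariance by at most $Ct$ in Frobenius norm. All eigenvalues lie in $[1/2,2]$, so the Kullback--Leibler divergence for one such observation is at most $Ct^2$. By (A2) and Lemma \ref{balance}, the divergence for the whole sample is at most
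\[
Cnh^dt^2\le Cc_1^2\,n\rho_k^2\le\tfrac14\log|\mathcal A|
\]
when $c_1$ is small. Since $n\rho_k^2\ge\log(ep)$ and $p$ is large, $\log2\le\frac14\log|\mathcal A|$. Fano's inequality gives $P(\hat a_Q\ne a_Q)\ge1/2$.

The sets $Q^\circ$ have total volume $2^{-d}$, and $f$ is bounded below. Summing over the cubes shows that the prior average of the expectation in the theorem is at least $c\eta^2$. Some member of the family therefore satisfies this bound.\hfill$\Box$

\medskip\noindent{\bf Proof of Corollary \ref{minimax}.}
For $D\le1$ and $\Delta\in[D,2D]$, we have $\Delta e^{-\Delta^2/8}\ge De^{-1/2}$. Theorem \ref{lower} thus gives the lower bound for the integrated risk, and hence for the uniform risk.

For the upper bound, apply Theorem \ref{upper} and recall that $\eps_n\le1$. If $\Delta\le1$, the bound there is at most $C\Delta\eps_n(\Delta)$. If $\Delta>1$ and $C\eps_n(1)\le1/2$, it is at most $C\eps_n(1)\Delta e^{-\Delta^2/16}\le C'\eps_n(1)$. If $C\eps_n(1)>1/2$, the trivial bound one suffices. The exceptional event contributes at most $p^{-c_0}\le1/n\le\eps_n(1)$. The last claim follows from $\eps_n(1)\le\eps_n(D)\le D^{-2}\eps_n(1)$ for $D\le1$.\hfill$\Box$

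\medskip\noindent{\bf Proof of Corollary \ref{explicit}.}
If $\kappa\ge n$, both sides equal one. Otherwise $g_n(D)\ge\rho_n\ge1$, so the values $k>n$ can be omitted from \eqref{rate}. For $k\le n$ we have $\rho_k^2\asymp k\log p/n$.

All arguments $\Lambda$ in \eqref{gk} are bounded below by a positive constant. Replacing $F_k(\Lambda)$ by $\Lambda^\vartheta\rho_k^{1-\vartheta}$ therefore changes $\min\{\omega_k,g_k(D)\}$ by at most a constant factor. Indeed, the two expressions are comparable if $\rho_k\le1$, and both minima are of order $\omega_k$ if $\rho_k>1$. After this replacement, with $x=k/\kappa$ and $q>0$,
\[
\omega_k^2=x^{-1/s},\qquad g_k(D)^2\asymp D^{-2}\kappa^{2\gamma_0\vartheta}t_n\,x^{\nu_0}+\kappa^{2(\gamma_1+\gamma_2)\vartheta}t_n\,x^{\nu_2+(2\gamma_1\vartheta-1/s)_+}.
\]
For $G,\nu>0$ we have $\max_{x\ge1}\min(x^{-1/s},Gx^\nu)=1\wedge G^{1/(1+s\nu)}$. Apply this to each of the two terms. Both terms are bounded below by a constant at $k=n$, so the restriction to integers $k\le n$ affects only constants. For $q=0$, only $k=\kappa$ contributes, which gives the same formula with $s=0$.

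In the entrywise case, $\gamma_i=1/2$ and $\nu_i=1$. At $D=1$ the second term then dominates, and its exponent is $\min\{1/(1+s),\,1/(s+s\vartheta)\}=(1-q/2)\min(1,q_*/q)$.\hfill$\Box$

\end{document}
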